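# How Much Two Players Can Learn About Each Other from One Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Betke model players as sets of strings, whose intersection is the set of possible games. We ask how much two such players can both learn about each other from one game, when they alternate binary moves for $n$ plies and always have a move. Deterministic players cannot both learn much more than $n/2$ bits. Suppose instead that at most $2^u$ games are possible, where $K\log n\le u\le\sqrt n$ and $K$ is a suitable constant. We show that the optimum is $n-\Theta(n/u)$ bits, and that it is reached by players whose mutual information is at most $u$. For $u\le n^{1/3}$, players with only $O(\log n)$ mutual information can each learn $n-O(n\log^2 n/u)$ bits.

## 1 Introduction

In an ordinary conversation, each bit is news to at most one party. Classical Information Theory expresses this by bounding the internal information cost of a protocol by its external cost [BR11]. Algorithmic Information Theory has the same law for individual strings [RZ18]. After $n$ bits, the amounts that the parties have learned about each other add up to at most about $n$.

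Epstein and Betke [EB11] proposed a more general notion of interaction. Players are sets $A,B\subseteq\{0,1\}^n$, a game is a string $x\in A\cap B$, and $|A\cap B|$ is the uncertainty between the players. Their Section 4 gives identities for the amounts $I(x:B|A)$ and $I(x:A|B)$ that the players learn from $x$. These bound each amount by about $n$, but do not make one player's learning compete with the other's. We study how far they can be strengthened for that paper's running example, a game of alternating moves. Call

$$n-\min\{I(x:B|A),\,I(x:A|B)\}$$

the *loss* of the game. The law of conversations would give a loss of at least about $n/2$.

Two lines of earlier work come closest. Kaced, Romashchenko and Vereshchagin [KRV18] and Romashchenko and Zimand [RZ19] extend the law to families of players in which *every* pair has a small intersection. Their inequalities do not apply when only the pair at hand has one.

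In the other direction, decompositions of graphs into induced matchings give sets with $|A\cap B|=1$ and small loss (Sec. 5.1). The graphs of Ruzsa and Szemerédi [RS78], built from Behrend's sets [Beh46], give loss and mutual information $O(\sqrt n)$. Those of Alon, Moitra and Sudakov [AMS12] give loss $O(n/\log n)$ and logarithmic mutual information. These sets are not given by strategies. If the game is spelled out and checked at the end, the uncertainty is about $2^n$. Playing the two constructions in separate pieces of $u$ plies gives losses of order $n/\sqrt u$ and $n/\log u$, respectively.

In this paper, players alternate binary moves and always have a move (Sec. 2). After reviewing the background (Sec. 3), we prove a nonlinear information inequality for them, with the best possible constant (Th. 2). It forces a loss of $\Omega(n/u)$ when $|A\cap B|\le2^u$ and $\log n\le u\le\sqrt n$. For $K\log n\le u\le\sqrt n$, we match this bound up to a constant factor with players whose mutual information is at most $u$ (Th. 3). For $u\le n^{1/3}$, we match it up to a factor $O(\log^2n)$ with logarithmic mutual information (Th. 4). In particular, the least loss for independent players with polynomially many possible games is $\Theta(n/\log n)$.

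## 2 Sequential Players

### 2.1 Games with Uncertainty

A game has $n$ plies, and each move is a bit. White moves at odd plies and Black at even plies. A *strategy* assigns a nonempty set of allowed bits to each history at which its side is to move. The corresponding *player* is the set of strings in $\{0,1\}^n$ in which all moves of that side are allowed. A white player $A$ and a black player $B$ form a *sequential pair*.

This is Example 1 of [EB11] with binary moves, together with the requirement that a move is always available. Without that requirement, a player could encode an arbitrary set by refusing to make a last move.

If a string is a prefix of a member of $A$ and of a member of $B$, then it extends to a member of $A\cap B$. So *there are at most $|A\cap B|$ such strings of which none is a prefix of another*.

### 2.2 Describing Strategies

We assemble strategies from three kinds of phases, each of even length.

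- In *free plies*, both sides allow both bits.
- To *announce* a string, one side plays its bits while the other plays 0.
- A *verdict* is a pair of plies in which each side plays 1 if it objects and 0 otherwise.

Both sides play 0 after an objection, after the last phase, and on any history that breaks this format. A game in $A\cap B$ is then determined by its free plies.

*Example 1 (Vera and Mikhail).* Vera plays White against Mikhail. If her strategy is deterministic, she can reconstruct a game from his moves, so she learns at most about $n/2$ bits. To learn more she must leave her own moves open. For both to learn nearly $n$ bits, nearly all plies must be open. To keep the uncertainty small, they must also abandon almost every line of play soon after it begins.

## 3 Background in Algorithmic Information Theory

We write $C(x|y)$ for plain conditional Kolmogorov complexity and $I(x:y)=C(y)-C(y|x)$ for mutual information [LV08]. Finite sets are encoded as sorted lists. As in equation (3) of [EB11], the amount that $A$ learns about $B$ from $x$ is

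$$I(x:B|A)=C(x|A)-C(x|A,B).$$

We call players *independent* if $I(A:B)=O(\log n)$. We use the chain rule $C(x,y)=C(x)+C(y|x)+O(\log C(x,y))$, and its consequence that computable maps do not increase mutual information beyond logarithmic terms.

Logarithms are binary, $H$ is Shannon entropy, and $h(p)$ is the entropy of a bit with mean $p$. Throughout, $n$ is sufficiently large. Implicit constants depend only on the universal machine.

We also use three standard facts about a uniformly random unit vector in $\mathbb R^D$ (see, e.g., [Bal97]). Its component $\xi$ along a fixed direction has density $\Theta(\sqrt D)(1-\xi^2)^{(D-3)/2}$. It satisfies $\Pr(|\xi|\ge s)\le2e^{-Ds^2/2}$. The vector lies within angle $\varphi\le\pi/2$ of that direction with probability at most $\sin^{D-1}\varphi$.

For comparison, here is the known inequality in our notation. Our proofs do not use it.

**Theorem 1 ([RZ19], Th. 3.1).** *Let sets $A_a,B_b\subseteq\{0,1\}^n$ and strings $x(a,b)\in A_a\cap B_b$ be given for all $a,b\in\{0,1\}^n$, and let the whole collection have complexity $O(\log n)$. If $|A_a\cap B_b|\le2^u$ for all $a,b$, then every $x=x(a,b)$ satisfies $C(x|a)+C(x|b)\le C(x)+u+O(\log n)$.*

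## 4 A Limit on Mutual Learning

If few games are possible, the two players together must exclude almost all continuations of every sufficiently long stretch of play. Each exclusion helps the player who makes it to predict the game.

**Theorem 2.** *Let $A,B$ be a sequential pair, $x\in A\cap B$, and $\bar u=\log(4n^2|A\cap B|)$. For every $p\in[0,1]$,*

$$p\,C(x|A)+(1-p)\,C(x|B)\le\Big(1-\frac{h(p)}{\bar u}\Big)n+O(\log n),\tag{1}$$

*and, with $s=\log(n+C(A,B))$,*

$$p\,C(x|A)+(1-p)\,C(x|B)\le\Big(1-\frac{h(p)}{\bar u}\Big)C(x)+O(s).\tag{2}$$

*In particular, the loss is at least $n/\bar u-O(\log n)$.*

*Proof.* Let $c$ be the least power of two with $c\ge|A\cap B|$. Let $P$ be any distribution on $\{0,1\}^n$, and write $P(w|v)$ for the probability of the prefix $w$ given the prefix $v$.

We cut each string of positive probability into blocks. The empty prefix is a breakpoint. After a breakpoint $v$ of length less than $n$, the next one is the shortest longer prefix $w$ that has length $n$ or satisfies $P(w|v)\le1/(nc)$.

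Let $F_v$ be the set of possible next breakpoints. No member of $F_v$ is a prefix of another, and $P(\cdot|v)$ is a distribution on $F_v$. Deleting the last bit of a member leaves a string of conditional probability above $1/(nc)$, and there are at most $nc$ such strings of each length. Hence $|F_v|\le2n^2c\le2^{\bar u}$.

Under this distribution, let $\alpha_v$ be the probability that $w$ is a prefix of a member of $A$, and define $\beta_v$ likewise for $B$. Let $\gamma_v$ be the probability that $w$ has length $n$. By Sec. 2.1, at most $c$ members of $F_v$ count toward both $\alpha_v$ and $\beta_v$. So $\alpha_v+\beta_v\le1+\gamma_v+1/n$, and Gibbs' inequality gives

$$p\log\frac1{\alpha_v}+(1-p)\log\frac1{\beta_v}\ge h(p)-\log(\alpha_v+\beta_v)\ge h(p)-2\gamma_v-\frac2n .$$

For $x\in A$ with $P(x)>0$, put $Q_A(x)=P(x)/\prod_v\alpha_v$, where $v$ ranges over the breakpoints of $x$ other than $x$ itself. This is the probability of obtaining $x$ when each block is drawn conditionally on remaining a prefix of a member of $A$. Thus $\sum_xQ_A(x)\le1$. Define $Q_B$ likewise. If $x\in A\cap B$ has $J(x)\le n$ blocks, then

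$$p\log\frac1{Q_A(x)}+(1-p)\log\frac1{Q_B(x)}\le\log\frac1{P(x)}-h(p)J(x)+2+2\sum_v\gamma_v.\tag{3}$$

This argument applies to every sequential pair with at most $c$ games.

For (1), let $P$ be uniform. Blocks have length at most $\lceil\log nc\rceil\le\bar u$, so $J(x)\ge n/\bar u$. Also $\sum_v\gamma_v=1$. Since $Q_A$ is computable from $A$ and $\log c$, we have $C(x|A)\le\log(1/Q_A(x))+O(\log n)$, and likewise for $B$. Now (3) gives (1). The bound on the loss is the case $p=1/2$.

For (2), we use the typization method of [HRSV00]. Let $\mathcal T$ consist of the triples $(A',B',x')$ such that $A',B'$ is a sequential pair, $x'\in A'\cap B'$, $|A'\cap B'|\le c$, and

$$C(x'),\quad C(A'),\quad C(B'),\quad C(B'|A',x'),\quad C(A'|B',x')$$

are at most their values for $(A,B,x)$. This set contains $(A,B,x)$ and can be enumerated from $O(s)$ bits. Hence $\log|\mathcal T|\ge C(A,B,x)-O(s)$.

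Let $(\mathbf A,\mathbf B,X)$ be uniform on $\mathcal T$. Then $H(X)\le C(x)+1$, and

$$\begin{aligned}H(X|\mathbf A)&=\log|\mathcal T|-H(\mathbf A)-H(\mathbf B|\mathbf A,X)\\&\ge C(A,B,x)-C(A)-C(B|A,x)-O(s)\ \ge\ C(x|A)-O(s).\end{aligned}$$

Similarly, $H(X|\mathbf B)\ge C(x|B)-O(s)$.

Let $P$ be the distribution of $X$, and average (3) over $\mathcal T$. We have $H(X|\mathbf A)\le\mathbf E\log(1/Q_{\mathbf A}(X))$, and likewise for $\mathbf B$. Exactly one block ends the string, so $\mathbf E\sum_v\gamma_v=1$. The chain rule for entropy and the bound on $|F_v|$ give $H(X)\le\bar u\,\mathbf EJ(X)$. Therefore

$$pH(X|\mathbf A)+(1-p)H(X|\mathbf B)\le(1-h(p)/\bar u)H(X)+4,$$

which proves (2). ∎

*Example 2 (The Constant Is Optimal).* Fix $p\in(0,1)$ and an even $\ell$ with $\log n=o(\ell)$ and $\ell=o(\sqrt n)$. Vera and Mikhail play $L=\lfloor n/(\ell+2)\rfloor$ rounds, each consisting of $\ell$ free plies and a verdict. In round $j$, Vera objects unless the free plies spell a member of $S_j$, and Mikhail objects unless they spell a member of $S'_j$. Choose the pairs of sets independently and uniformly, subject to

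$$|S_j|=\lceil p2^\ell\rceil,\qquad|S'_j|=2^\ell+1-|S_j|,\qquad|S_j\cap S'_j|=1 .$$

Then $|A\cap B|\le L2^\ell$, so $\bar u\le\ell+O(\log n)$. Also $s=O(\ell)$.

The game $x$ without objections has $C(x)\le L\ell+O(\log n)$. Given Vera's sets, it is uniform over at least $(p2^\ell)^L$ strings. The same holds for Mikhail's sets with $1-p$ in place of $p$. By counting short programs, some choice of sets gives

$$p\,C(x|A)+(1-p)\,C(x|B)\ge L\ell-Lh(p)-O(1)\ge(1-h(p)/\ell)\,C(x)-O(\log n).$$

Here $C(x)=\Theta(n)$, so $s=o(C(x)/\ell)$. Thus $h(p)$ cannot be replaced in (2) by a larger constant.

## 5 Players That Reach the Limit

The players of Example 2 know almost everything about each other before they meet. We now approach the limit with players who know almost nothing about each other. The constructions combine the parallelogram law, which underlies [Beh46, AMS12], with random tree codes from lossy compression [Jel69]. The difficulty is to reject wrong branches with very short announcements while keeping a right branch alive. We make no claim that the strategies are efficient.

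### 5.1 Exchanges and Random Trees

An *$(m,u,d)$-exchange* consists of a finite set $V$ with $|V|\ge2^m$, white players $A_a$ and black players $B_b$ for $a,b\in V$, and a set $E\subseteq V^2$ with $|E|\ge2^{-d}|V|^2$. Each $(a,b)\in E$ must satisfy $|A_a\cap B_b|\le2^u$ and have a designated game $x(a,b)\in A_a\cap B_b$. Within $E$, this game together with either of $a,b$ must determine the other.

If arbitrary sets are allowed as players and $u=0$, this amounts to a partition of the bipartite graph $E$ into at most $2^n$ induced matchings, one for each designated game. This is the connection with [RS78, AMS12].

**Lemma 1.** *Suppose that an $(m,u,d)$-exchange exists, with integer parameters of size $O(n)$. Then there are a sequential pair $A,B$ with $|A\cap B|\le2^u$ and a game $x\in A\cap B$ such that, up to $O(\log n)$,*

$$I(A:B)\le d,\qquad I(x:B|A)\ge m-d-u,\qquad C(B|A,x)\le d+u,$$

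*and likewise with $A$ and $B$ interchanged.*

*Proof.* Take the first such exchange in a fixed effective enumeration, with $V$ an initial segment of the integers. It has complexity $O(\log n)$. Put $\nu=\log|V|$. Since $|E|\le2^n|V|$, we have $\nu=O(n)$. Choose $(a,b)\in E$ with $C(a,b)\ge2\nu-d-1$, and let $A=A_a$, $B=B_b$, $x=x(a,b)$.

We omit $O(\log n)$ terms. From $C(a),C(b)\le\nu$ we get $I(A:B)\le I(a:b)\le d$. Moreover, $C(x|A)\ge C(x|a)\ge C(b|a)\ge\nu-d$, while $C(x|A,B)\le u$.

Finally, $A$, $b$ and $u$ further bits determine $x$, and hence $a$. Thus $C(A)\ge\nu-d-u$, and $C(a|A)=C(a)-C(A)\le d+u$. Since $a$ and $x$ determine $B$, the last bound follows. ∎

In both constructions, $a$ and $b$ are vectors in $\mathbb R^D$, and the free plies walk down a tree toward the *target* $z=a+b$. Given integers $k\ge4$ and $D\ge100k$ and a radius $r_0$, put

$$\epsilon^2=\frac kD,\qquad r_j=r_0(1-\epsilon^2)^{j/2},\qquad\kappa=-\frac D2\log(1-\epsilon^2).$$

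Then $k/2\le\kappa\le k$ and $(r_0/r_j)^D=2^{j\kappa}$.

Each node of the tree carries a point of $\mathbb R^D$. A child of a node $y$ at depth $j$ carries $y+\epsilon r_j\omega$, where the vectors $\omega$ are independent and uniform on the unit sphere. The *state* of a node $y$ at depth $j$ is the number $v$ defined by

$$\|z-y\|^2=r_j^2(1+\epsilon^2v).$$

**Lemma 2.** *Given a node with state $v\in[-1,1]$, the state $v'$ of a child has a density $f(v,v')$, where the function $f$ depends only on $k$ and $D$. On $[-1,1]^2$,*

$$f(v,v')=\Theta\big(\sqrt k\,2^{-\kappa}e^{\psi(v,v')}\big),$$

*where $\psi(0,0)=0$ and the first and second partial derivatives of $\psi$ are $O(k)$. Moreover, $\Pr(|v'|\ge M-1)\le2e^{-kM^2/32}$ for every $M\ge16$.*

*Proof.* Let $\xi$ be the component of $\omega$ along $z-y$. Expanding $\|z-y-\epsilon r_j\omega\|^2$ gives

$$\xi=\epsilon\,G(v,v'),\qquad G(v,v')=\frac{2+v-(1-\epsilon^2)v'}{2\sqrt{1+\epsilon^2v}}.$$

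Here $G(0,0)=1$ and $|\partial\xi/\partial v'|=\Theta(\epsilon)$. On the square, $|G|\le3$, and the first two derivatives of $G$ are bounded. Substituting into the density of $\xi$ gives the formula with

$$\psi=\frac D2\ln\frac{1-\epsilon^2G^2}{1-\epsilon^2}.$$

Since $\epsilon^2\le1/100$, the first two derivatives of $\psi$ are $O(D\epsilon^2)=O(k)$. Finally, $|v'|\ge M-1$ implies $|G|\ge M/4$, and the tail bound for $\xi$ applies. ∎

### 5.2 Weakly Dependent Players

If the players know $\|a+b\|$ in advance, the state of a node is the difference of two numbers, one known to each side. They can compare these numbers with a constant number of bits. We tune the tree so that, in expectation, exactly one node at each depth rightly passes all comparisons.

**Theorem 3.** *For every integer $t$ with $\log n\le t\le\sqrt n$, there are a sequential pair $A,B$ and a game $x\in A\cap B$ with loss $O(n/t)$, such that $\log|A\cap B|$, $I(A:B)$, $C(B|A,x)$ and $C(A|B,x)$ are all at most $O(t)$.*

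*Proof.* We construct an exchange. Let $k=t$ and $D=100\lceil n/t\rceil$. The number of rounds $L\le n/\kappa$ is chosen at the end.

*Inputs.* Let $q=\lfloor2^{L\kappa/D}\rfloor\le2^t$. Let $V$ be a maximal subset of $\{1,\dots,q\}^D$ with pairwise distances greater than $8\sqrt D$. A ball of that radius contains $2^{O(D)}$ integer points, so $\log|V|\ge L\kappa-O(D)$.

On $V^2$, the quantity $\|a+b\|^2$ is a positive integer at most $4q^2D$. Let $r_0^2$ be its most frequent value, attained on the set $E_0$. Then $|E_0|\ge2^{-O(t)}|V|^2$ and $r_L\le2\sqrt D$. Put the root of the tree at the origin. Its state is 0 for every pair in $E_0$.

*Strategies.* In round $j$, a phase of $k_j$ free plies selects one of the $2^{k_j}$ children of the current node. Each such child $y$ has an independent uniform number $\theta\in[0,1)$, and is independently *open* with probability $\pi_j$. White and Black compute, respectively,

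$$\alpha=\frac{r_0^2-r_j^2+\|y\|^2-2\langle a,y\rangle}{\epsilon^2r_j^2},\qquad\beta=\frac{2\langle b,y\rangle}{\epsilon^2r_j^2}.$$

White announces $\lfloor\alpha+\theta\rfloor\bmod M$. In the verdict, Black objects unless the node is open and the announced residue is that of $\lfloor\beta+\theta\rfloor$. The numbers $k_j,\pi_j$ and the constant $M$ are chosen below.

Fix $(a,b)\in E_0$. The state of $y$ is $v=\alpha-\beta$. Say that $y$ *matches* if the two floors are equal as integers. Given $y$, this has probability $\max(0,1-|v|)$. If the floors are congruent but unequal, then $|v|>M-1$. Call the root *good*, and call any other node good if it is open, matches, and has a good parent.

*Tuning.* Let $P_j$ be the probability that the first $j$ nodes below the root on a fixed path all match. It depends only on $k$, $D$ and $j$. By Lemma 2, $P_j/P_{j-1}\ge2^{-O(k)}$. Let $k_j$ be the least even integer with $2^{k_j}\ge P_{j-1}/P_j$, and let $\pi_j=2^{-k_j}P_{j-1}/P_j$. Then $k_j=O(k)$, and the expected number of good nodes at every depth is exactly 1.

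Put $\sigma=k^{-1/2}\le1/2$ and $v_0=0$. Let $v_1,\dots,v_L$ be independent and uniform on $[-\sigma,\sigma]$. Restricting all states to this interval and applying Jensen's inequality gives

$$P_L\ge(2\sigma)^L\,\mathbf E\prod_{j=1}^Lf(v_{j-1},v_j)(1-|v_j|)\ge\sigma^L\exp\Big(\sum_{j=1}^L\mathbf E\ln f(v_{j-1},v_j)\Big).$$

The linear terms in the Taylor expansion of $\psi$ have mean zero. So $\mathbf E\psi(v_{j-1},v_j)\ge-O(k\sigma^2)=-O(1)$. Hence $P_L\ge2^{-L\kappa-O(L)}$, and

$$\sum_{j=1}^Lk_j\le\log(1/P_L)+2L\le L\kappa+O(L).\tag{4}$$

*Survival.* Let $g_i(v)$ be the expected number of good leaves below a good node of depth $i$ and state $v\in[-1,1]$. Then $g_L=1$, and for $i<L$,

$$g_i(v)=2^{k_{i+1}}\pi_{i+1}\int_{-1}^1f(v,v')(1-|v'|)\,g_{i+1}(v')\,dv'.$$

Any two values of $f$ on the square differ by a factor of at most $W=2^{O(k)}$, so the same is true of $g_i$. The expected sum of $g_i$ over the good nodes of depth $i$ is 1, and so is their expected number. Therefore $\inf g_i\le1$ and $g_i\le W$.

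Let $Z$ be the number of good leaves. Grouping pairs of distinct leaves by their last common ancestor gives

$$\mathbf EZ^2\le1+\sum_{i<L}\mathbf E\sum_{\text{good nodes of depth }i}g_i(v)^2\le1+nW .$$

Since $\mathbf EZ=1$, we get $\Pr(Z>0)\ge\eta$, where $\eta=1/(1+nW)=2^{-O(k)}$. Here we used $k\ge\log n$.

*Uncertainty.* None of the constants so far depends on $M$ or $L$. By Lemma 2, the expected number of children of good nodes whose state has absolute value above $M-1$ is at most $n2^{O(k)}e^{-kM^2/32}$. Choose a constant power of two $M\ge16$ that makes this at most $\eta/4$. By Markov's inequality, the probability of more than $4(n+1)/\eta$ good nodes is also at most $\eta/4$.

So with probability at least $\eta/2$, there is a good leaf, there are $2^{O(k)}$ good nodes, and a child of a good node escapes objection exactly when it is good. In that case, each game in $A_a\cap B_b$ is determined by the last node it selects, which is a child of a good node. Hence $|A_a\cap B_b|=2^{O(k)}$.

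Fix the random choices so that this event holds on a set $E\subseteq E_0$ with $|E|\ge\eta|E_0|/2$. Let $x(a,b)$ be a game that reaches a good leaf $y$. Then $\|a+b-y\|\le2r_L\le4\sqrt D$. By the choice of $V$, the game and either input determine the other input.

*Length.* Round $j$ takes $k_j+2\log M+2$ plies. By (4), the game takes at most $L(\kappa+c_0)$ plies for a constant $c_0$. Choose $L=\lfloor n/(\kappa+c_0)\rfloor$. Then $\log|V|\ge n-O(t+n/t)=n-O(n/t)$, and Lemma 1 applies with $u,d=O(t)$. ∎

*Example 3 (Strangers).* Take $t=\lceil\log n\rceil$. Vera and Mikhail are independent, and only polynomially many games between them are possible. From one of these games, each learns $n-O(n/\log n)$ bits and can reconstruct the other with $O(\log n)$ further bits. A spectator learns only $O(n/\log n)$ bits about either of them, since $C(x)-C(x|A)$ and $C(x)-C(x|B)$ are that small.

### 5.3 Independent Players

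In Theorem 3, the players must know $\|a+b\|$ to about $t$ binary digits. We now dispense with this knowledge. From time to time, the players agree on a random point close to $a-b$, which we call an *anchor*. Anchors are so sparse that none is likely to be noticeably closer than a prescribed distance. By the parallelogram law, this lower bound yields an upper bound on $\|a+b-y\|$. To control the uncertainty, White waits until she knows $b$ well enough and then audits earlier moves.

**Theorem 4.** *For every integer $t$ with $100\lceil\log n\rceil^2\le t\le n^{1/3}$, there are a sequential pair $A,B$ with $I(A:B)=O(\log n)$ and a game $x\in A\cap B$ with loss $O(n\log^2n/t)$, such that $\log|A\cap B|$, $C(B|A,x)$ and $C(A|B,x)$ are all $O(t)$.*

*Proof.* We construct an exchange with $|E|\ge(1-1/n)|V|^2$. Put

$$\lambda=\lceil\log n\rceil,\quad k=t,\quad D=\lceil k^2/\lambda^2\rceil,\quad r_0=1,\quad T=\lceil\epsilon^{-2}\rceil,\quad\tau=14\lambda T .$$

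Then $100k\le D\le n^{2/3}$, $\tau=O(k/\lambda)$, and $r_{j+\tau}\le n^{-7}r_j$. Each node has $2^{k'}$ children, where $k'$ is the least even integer with $k'\ge\kappa+\lambda$. The number of rounds $L\le n$ is chosen at the end. Let $V=[0,1]^D\cap5r_L\mathbb Z^D$, so that $\log|V|\ge L\kappa-O(D)$.

*Random choices.* Besides the increments of the tree, we make the following choices, all independently. For each round $j$, let $\Gamma_j$ be a uniformly shifted grid of cubes of side $r_j/n^3$.

Group the rounds into *epochs* of $T$ consecutive rounds. For an epoch whose first round is $i$, put

$$r=r_{i-1},\qquad\rho^2=r^2k/\lambda,\qquad R^2=\rho^2+4r^2 .$$

Every round $j$ of the epoch has $r^2\le3r_j^2$. The anchors of the epoch form a homogeneous Poisson process in $\mathbb R^D$, with $n$ points on average in a ball of radius $\rho$. A ball of radius $R$ then contains on average

$$\mu=n(1+4\lambda/k)^{D/2}=2^{O(k/\lambda)}$$

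anchors. Each anchor has an independent uniform label of $\ell$ bits, where the even number $\ell=O(k)$ is chosen below.

*Strategies.* First, the sides use $O(D\lambda)$ plies to announce roundings of $a$ and $b$ whose sum $\tilde z$ is within $n^{-2}$ of $z$. The root is placed at $\tilde z+(1,0,\dots,0)$. Its state has absolute value at most $1/k$.

At a node $y$, White's *view* is $2a-y$ and Black's is $y-2b$. With $w=a-b$, the views are $w\pm(z-y)$. Round $j$ consists of the following steps and a verdict.

1. If the round begins an epoch, $\ell$ free plies spell a label. For the whole epoch, each side adopts the anchor with this label that is nearest to its current view. It objects if that anchor is farther than $R$ from the view.
2. Then $k'$ free plies select a child $y$ of the current node.
3. Let $\alpha$ and $\beta$ be the squared distances from White's and Black's views at $y$ to their own anchors. If $\alpha>4\rho^2$, White announces 0 and objects. Otherwise she announces $\hat\alpha$, which is $\alpha$ rounded down to a multiple of $\epsilon^2r_j^2$. This takes $O(\lambda)$ plies. Black objects unless $\hat\alpha+\beta\le2\rho^2+2r_j^2(1+\epsilon^2)$.
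4. If $j>\tau$, White audits round $i=j-\tau$. Let $b'$ be the center of the cube of $\Gamma_i$ containing $y-a$. She objects unless the node selected in round $i$ was the first child whose state, computed with target $a+b'$, lies in $[-2/k,2/k]$. If round $i$ began an epoch, she also objects unless its label was that of the epoch's anchor nearest to $a-b'$.

When the sides hold the same anchor $\zeta$, the parallelogram law gives

$$\alpha+\beta=2\|w-\zeta\|^2+2\|z-y\|^2.\tag{5}$$

*Likely events.* Fix any $(a,b)\in V^2$. Let $b_j$ be the center of the cube of $\Gamma_j$ containing $b$, so $\|b-b_j\|\le r_j/n^2$. We show that the following events all hold with probability $1-O(n^{-2})$.

(a) *For every $j$, the ball of radius $2r_{j+\tau}$ about $b$ lies in one cube of $\Gamma_j$.* For a given $j$, this fails with probability at most $4Dn^3r_{j+\tau}/r_j\le4n^{-3}$.

(b) *The canonical path exists.* Here $y_0^*$ is the root, and $y_j^*$ is the first child of $y_{j-1}^*$ whose state with target $a+b_j$ lies in $[-2/k,2/k]$.

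Switching between the targets $z$ and $a+b_j$ changes a state in $[-1,1]$ at depth $j$ by at most $3/(n^2\epsilon^2)\le1/k$. So canonical nodes have true states in $[-3/k,3/k]$, and the path continues whenever some child has true state in $[-1/k,1/k]$. By Lemma 2, each child does so with probability $\Omega(2^{-\kappa}/\sqrt k)$. There are at least $n2^\kappa$ independent children, so a step fails with probability $e^{-\Omega(n/\sqrt k)}$.

(c) *Every set $\mathcal N_j$ has size at most $N=2^{O(k)}$.* Here $\mathcal N_j$ consists of the nodes of depth $j$ and state at most 20 in the subtree of $y_i^*$, where $i=\max(0,j-\tau)$.

The set $\mathcal N_0$ is just the root. For $j\ge1$, condition on the grids and on the tree down to depth $i$, which determine $y_i^*$. The displacement of a fixed descendant from $y_i^*$ is invariant under rotations. By the bound on angles in Sec. 3, this descendant belongs to $\mathcal N_j$ with probability at most

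$$\left(\frac{r_j\sqrt{1+20\epsilon^2}}{r_i\sqrt{1-\epsilon^2}}\right)^{D-1}\le2^{-(j-i)(\kappa-1)+O(k)}.$$

There are $2^{(j-i)k'}$ descendants, so the expected size is $2^{O(\tau\lambda+k)}=2^{O(k)}$. Take $N$ to be $n^3$ times this bound and apply Markov's inequality.

Now condition on the tree and the grids. For each epoch, with first round $i$, each of the next four events fails with probability $O(n^{-3})$.

(d) *No anchor is within $\rho n^{-4/D}$ of $w$.* The expected number of such anchors is $n^{-3}$.

(e) *At most $n^3\mu$ anchors are within $R$ of $w$.* This is Markov's inequality.

(f) *For each $y\in\mathcal N_{i-1}$, the anchors within $R$ of at least one of the two views at $y$ have distinct labels.* The expected number of violations is at most $N(2\mu)^22^{-\ell}$. Choose $\ell=O(k)$ to make this at most $n^{-3}$.

(g) *The anchor $\zeta^*$ nearest to $a-b_i$ is within $\rho$ of that point, and within $R$ of both views at $y_{i-1}^*$.*

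The first condition fails with probability $e^{-n}$. Put $\delta=z-y_{i-1}^*$, so $\|\delta\|^2\le1.01r^2$. The direction of $\zeta^*-(a-b_i)$ is uniform. Except with probability $2n^{-4}$, the cosine of its angle with $\delta$ has absolute value at most $\sqrt{8\lambda/D}$. Then

$$\|a-b_i\pm\delta-\zeta^*\|^2\le\rho^2+1.01r^2+6\epsilon r^2\le\rho^2+2r^2 .$$

Replacing $b_i$ by $b$ adds at most $r^2$, which gives the second condition.

Assume from now on that (a)–(g) hold.

*The canonical game draws no objection.* This game follows the canonical path and spells the label of $\zeta^*$ in each epoch. By (f) and (g), both sides adopt $\zeta^*$. In round $j$ of the epoch,

$$\|w-\zeta^*\|^2\le(\rho+r/n^2)^2\le\rho^2+\epsilon^2r_j^2/2,\qquad\|z-y_j^*\|^2\le r_j^2(1+\epsilon^2/2).$$

By (5), $\alpha+\beta\le2\rho^2+2r_j^2(1+\epsilon^2)\le4\rho^2$, so step 3 passes. By (a), the audit uses $b'=b_{j-\tau}$, so it passes too.

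*Few histories survive.* Consider a history allowed by both players that completes round $j$ without objection. We claim three things:

- In each epoch, the sides hold the same anchor, and it is within $R$ of $w$.
- All choices in rounds up to $j-\tau$ are canonical.
- The last node $y$ belongs to $\mathcal N_j$.

We use induction on $j$, the case $j=0$ being clear. If round $j$ begins an epoch, the previous node is in $\mathcal N_{j-1}$. By (f), the sides adopt the same anchor. It is within $R$ of both views, and hence of their midpoint $w$. This proves the first claim.

Let $\zeta$ be the common anchor in round $j$. By (d),

$$\rho^2-\|w-\zeta\|^2\le\frac{8\rho^2\ln n}D\le6\epsilon^2r^2\le18\epsilon^2r_j^2 .$$

Black did not object, and $\alpha\le\hat\alpha+\epsilon^2r_j^2$. So (5) gives

$$\|z-y\|^2\le r_j^2(1+\tfrac32\epsilon^2)+\rho^2-\|w-\zeta\|^2\le r_j^2(1+20\epsilon^2).$$

In particular, $y-a$ is within $2r_j$ of $b$. If $j>\tau$, then by (a) the audit uses $b'=b_{j-\tau}$. The rounds before $j-\tau$ were canonical, so the audit forces round $j-\tau$ to be canonical too. This proves the other two claims.

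A surviving history is therefore determined by its last node and by the anchors of the at most $14\lambda$ epochs that began in its last $\tau$ rounds. By (c) and (e), there are at most $N(n^3\mu)^{14\lambda}=2^{O(k)}$ such histories for each $j$. Every game in $A_a\cap B_b$ is determined by a surviving history and at most $\ell+k'$ further free plies. Hence $|A_a\cap B_b|=2^{O(k)}$.

Fix the random choices so that (a)–(g) hold on a set $E$ with $|E|\ge(1-1/n)|V|^2$. Let $x(a,b)$ be the canonical game. It determines a point within $2r_L$ of $a+b$. Distinct points of $V$ are at least $5r_L$ apart, so the game and either input determine the other input.

*Length.* The labels take $\lceil L/T\rceil\ell=O(L\lambda^2+k)$ plies. The whole game therefore takes at most $L(\kappa+c_0\lambda^2)+c_0D\lambda$ plies for a constant $c_0$. Choose the largest $L$ for which this is at most $n$. Since $D\lambda\le k^2\le n/k$, we get $\log|V|\ge n-O(n\lambda^2/k)$. Lemma 1 applies with $u=O(t)$ and $d=1$. ∎

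To summarize the bounds, let $\Lambda(n,u,d)$ be the least loss of a game of a sequential pair with $|A\cap B|\le2^u$ and $I(A:B)\le d$.

**Corollary 1.** *There is a constant $K$ such that*

$$\begin{aligned}&\Lambda(n,u,u)=\Theta(n/u)&&\text{for }K\log n\le u\le\sqrt n,\\&\Omega(n/u)\le\Lambda(n,u,K\log n)\le O(n\log^2n/u)&&\text{for }K\log n\le u\le n^{1/3}.\end{aligned}$$

*Proof.* The lower bounds follow from Theorem 2, since $\bar u=O(u)$ and $n/u\ge\sqrt n$. For the upper bounds, apply Theorems 3 and 4 with $t=\lfloor u/K_0\rfloor$ for a large constant $K_0$, and take $K=2K_0$. If $t<100\lceil\log n\rceil^2$, the second upper bound holds trivially, because the loss is always $O(n)$. ∎

## 6 Future Work: Larger Uncertainty

For independent players, Corollary 1 determines the loss up to a constant factor when $u=K\log n$. It determines the exponent of the loss when $u=n^\gamma$ with $0<\gamma\le1/3$. We do not know whether the factor $\log^2n$ can be removed, or whether the range extends to $\gamma=1/2$. The proof of Theorem 4 stops at $1/3$ because its opening announcements take about $t^2/\log n$ plies.

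Theorems 2 and 3 also show that the least possible value of the maximum of the loss, $I(A:B)$ and $\log|A\cap B|$ is $\Theta(\sqrt n)$. Thus the order given by Behrend's sets is optimal for sequential pairs. Our lower bound depends on extending common prefixes, so it does not apply to arbitrary sets. For those, the corresponding question about exchanges with $u=0$ is the problem of Ruzsa and Szemerédi.

## 7 Conclusions

We strengthened the account of learning in [EB11] for players who alternate binary moves and always have a move. Small uncertainty forces the two players' learning to compete, according to an inequality with an optimal constant (Th. 2). For $K\log n\le u\le\sqrt n$, the resulting loss is of order exactly $n/u$, even among players with mutual information at most $u$ (Th. 3). For $u\le n^{1/3}$, requiring independence raises the loss by at most a factor $O(\log^2n)$ (Th. 4). Polynomial uncertainty is already enough for independent players to learn almost twice as much as deterministic ones.
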